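# A SHORT ANALYSIS OF GMRES STARTED FROM SUCCESSIVE APPROXIMATIONS

Claude

*Autonomous unpublished manuscript*

*Abstract.* We consider $k$ steps of GMRES for a real nonsingular system $(I-T)x=b$, started from the $m$th successive approximation. The Jordan blocks of $T$ are ordered by decreasing modulus of their eigenvalues $\lambda_j$, then by decreasing size; $k$ is the total size of the first $\tau$ blocks, and $\lambda_{\tau+1}\neq0$. We derive Zítko's error estimate, with its constants and remainders, from the minimal residual property and one use of the binomial formula. If $\lambda_1,\dots,\lambda_\tau$ are distinct, $|\lambda_\tau|>|\lambda_{\tau+1}|$ and the initial error is generic, one projection of the residual shows that the extrapolation coefficients converge as $m\to\infty$. No determinants are used. Under these hypotheses Zítko's further condition for convergence is superfluous, and his asymptotic formula for the coefficients needs a correction when $\tau\ge2$.

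*Keywords:* GMRES, pre-iterations, reduced rank extrapolation, Jordan canonical form

*MSC:* 65F10, 65B05

## 1. INTRODUCTION

Large nonsymmetric linear systems are commonly solved by the GMRES method of Saad and Schultz [S-S 86], whose steps become more expensive as the iteration proceeds. For a system $(I-T)x=b$ it is therefore attractive to begin with $m$ cheap successive approximations $y_{l+1}=Ty_l+b$, called pre-iterations, and only then to make $k$ steps of GMRES. The result is a combination $x_k(m)=\sum_{i=0}^k\alpha_i^{(k)}(m)y_{m+i}$ approximating the solution $x^*$.

Zítko [Zi 98], continuing his study of extrapolation coefficients [Zi 84], analysed this procedure for a general Jordan form. Let $k$ be the total size of the $\tau$ leading Jordan blocks, and let the next block have size $i_{\tau+1}$ and eigenvalue $\lambda_{\tau+1}\ne0$. His main result [Zi 98, Theorem 4.1] bounds $\|x_k(m)-x^*\|$ by $m^{i_{\tau+1}-1}|\lambda_{\tau+1}|^m$ times an explicitly described factor. His second result [Zi 98, Theorem 5.5] gives an asymptotic formula for the $\alpha_i^{(k)}(m)$, and their convergence when $|\lambda_1\lambda_{\tau+1}|<|\lambda_\tau|^2$. It is reached through Cramer's rule and determinants whose entries involve series in $1/m$.

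The same vectors $x_k(m)$ are produced by reduced rank extrapolation [Si 88]. In that setting, under a gap $|\lambda_\tau|>|\lambda_{\tau+1}|$, the order of the error and the limit of the coefficients were found by Sidi [Si 86] for diagonalizable matrices and by Sidi and Bridger [Si-B 88] for defective ones. These proofs also expand determinants. Upper bounds obtained by inserting a polynomial into the minimal residual property appear in [Si 88] and in the work of Sidi and Shapira on initial iterations [Si-Sh 98].

Our aim is to simplify the proofs; neither the order of the error nor the limit of the coefficients is new. For the estimate we use the same comparison polynomial $P$ as [Zi 98], but apply $P(T)$ before $T^m$. This removes the derivative identities, the triple sums and the separate treatment of $i_{\tau+1}>1$. The larger saving concerns the coefficients. We recover them from the residual by the identity (5.3) below, so that the bound for the residual already implies their convergence. The product $\|A^{-m}\|\,\|B^m\|$ which occurs there is familiar from subspace iteration (see [W-E 91]). Controlling a polynomial through its values at the dominant eigenvalues resembles Saff's proof of the theorem of de Montessus de Ballore [Sa 72].

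Sections 2 and 3 fix the notation, and Section 4 proves the main theorem of [Zi 98]. Section 5 treats the coefficients, for distinct $\lambda_1,\dots,\lambda_\tau$, a gap after $\lambda_\tau$ and a generic initial error. Formula (5.25) of [Zi 98] is false as printed when $\tau\ge2$, so we prove a corrected version. Two explicit examples close the paper. Only elementary linear algebra is used.

## 2. AUXILIARY RELATIONS

Let $T$ be a real $n\times n$ matrix for which $1$ is not an eigenvalue, let $b\in\mathbb R^n$, and let $x^*$ solve $(I-T)x=b$. We use the Euclidean norm and the induced operator norms, and put $\kappa=\|I-T\|\,\|(I-T)^{-1}\|$. Arithmetic is exact. The symbols $O$ and $o$ refer to $m\to\infty$ with all other data fixed.

**Algorithm 2.1.** Let $y_0\in\mathbb R^n$, $m\ge0$ and $k\ge1$ be given.

1) Compute $y_m$ from the recurrence $y_{l+1}=Ty_l+b$, and put $g=b-(I-T)y_m$.
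2) Let $x_k(m)$ be the $k$th GMRES iterate started from $y_m$, that is, the vector of $y_m+\operatorname{span}\{g,Tg,\dots,T^{k-1}g\}$ with the smallest residual norm.

Put $e=y_0-x^*$ and $r=(T-I)e$. Then $y_l-x^*=T^le$, $y_{l+1}-y_l=T^lr$ and $g=T^mr$. The affine space in step 2 therefore consists of the vectors $\sum_{i=0}^k\alpha_iy_{m+i}$ with $\sum\alpha_i=1$. If $Q(z)=\sum\alpha_iz^i$, such a vector has error $T^mQ(T)e$ and residual $T^mQ(T)r$.

Let $Q_m(z)=\sum_{i=0}^k\alpha_i^{(k)}(m)z^i$ be a polynomial belonging in this way to $x_k(m)$. The residual of $x_k(m)$ is

$$\rho_m=(T-I)(x_k(m)-x^*)=T^mQ_m(T)r. \tag{2.1}$$

Let $\mathcal M$ be the set of complex polynomials $Q$ with $\deg Q\le k$ and $Q(1)=1$. Then

$$\|\rho_m\|=\min_{Q\in\mathcal M}\|T^mQ(T)r\|. \tag{2.2}$$

Complex coefficients may be admitted for the usual reason: taking their real parts preserves $Q(1)=1$ and replaces $T^mQ(T)r$ by its real part, which is not longer.

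## 3. THE POWERS OF $T$

Write $\mathbb C^n=X_1\oplus\dots\oplus X_p$, where the invariant subspace $X_j$ carries one Jordan block of $T$, of size $i_j$ and with eigenvalue $\lambda_j$. Let $E_j$ be the projections of this decomposition, $e_j=E_je$ and $r_j=E_jr$. Let $N$ be the operator equal to $T-\lambda_jI$ on each $X_j$. Since $N^{i_j}=0$ on $X_j$, for $v\in X_j$ and every polynomial $Q$ we have

$$T^mv=\sum_{s=0}^{i_j-1}\binom ms\lambda_j^{m-s}N^sv, \tag{3.1}$$

$$N^{i_j-1}Q(T)v=Q(\lambda_j)N^{i_j-1}v. \tag{3.2}$$

Terms with $s>m\ge0$ are zero, and $0^0=1$. If $\lambda_j\ne0$, then (3.1) holds on $X_j$ for negative $m$ too, with $\binom ms=m(m-1)\cdots(m-s+1)/s!$.

**Assumption 1.** The blocks are numbered so that $|\lambda_1|\ge\dots\ge|\lambda_p|$, and $i_j\ge i_{j+1}$ whenever $|\lambda_j|=|\lambda_{j+1}|$.

**Assumption 2.** We have $k=i_1+\dots+i_\tau$, where $1\le\tau<p$ and $\lambda_{\tau+1}\neq0$.

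We abbreviate $\lambda=\lambda_{\tau+1}$, $\nu=i_{\tau+1}$, and put

$$P(z)=\prod_{j=1}^{\tau}\Big(\frac{z-\lambda_j}{1-\lambda_j}\Big)^{i_j}=\sum_{i=0}^k\sigma_iz^i. \tag{3.3}$$

Then $P\in\mathcal M$, and $P(T)$ vanishes on $X=X_1\oplus\dots\oplus X_\tau$.

*Note.* The wording of Assumptions 2 and 5 of [Zi 98] was missing from the copy available to us. Our Assumption 1 is the ordering for which the former is invoked in the proof of [Zi 98, Theorem 4.1]. The latter is not a hypothesis of that theorem. All hypotheses that we use are stated here.

## 4. AN UPPER BOUND FOR $\|x_k(m)-x^*\|$

Let $\mathcal J=\{j>\tau:\ |\lambda_j|=|\lambda|,\ i_j=\nu\}$ and

$$u=\frac1{(\nu-1)!}\sum_{j\in\mathcal J}|P(\lambda_j)|\,\big\|\lambda_j^{1-\nu}N^{\nu-1}e_j\big\|. \tag{4.1}$$

**Theorem 4.1.** *Under Assumptions 1 and 2 there are numbers $w(m)\ge0$ with $w(m)=O(1/m)$ such that*

$$\|x_k(m)-x^*\|\le\kappa\,m^{\nu-1}|\lambda|^m\,(u+w(m)) \tag{4.2}$$

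*for all $m\ge1$, and also for $m=0$ if $\nu=1$. If $\nu=1$, $\tau+2\le p$ and $|\lambda|>|\lambda_{\tau+2}|$, then*

$$w(m)=O\big(m^{i_{\tau+2}-1}|\lambda_{\tau+2}/\lambda|^m\big). \tag{4.3}$$

P r o o f. By (2.1) and (2.2) with $Q=P$, we have $\|x_k(m)-x^*\|\le\kappa\|T^mP(T)e\|$. Since $P(T)e_j=0$ for $j\le\tau$, formula (3.1) with $v=P(T)e_j$ gives

$$\|T^mP(T)e\|\le\sum_{j>\tau}\ \sum_{s=0}^{i_j-1}\binom ms|\lambda_j|^{m-s}\,\|N^sP(T)e_j\|. \tag{4.4}$$

By (3.2) and $\binom ms\le m^s/s!$, the terms with $j\in\mathcal J$ and $s=\nu-1$ add up to at most $m^{\nu-1}|\lambda|^mu$. Denote the sum of the other terms by $m^{\nu-1}|\lambda|^mw(m)$. This gives (4.2).

Each of the other terms is $O(m^s|\lambda_j|^m)$. By Assumption 1, either $|\lambda_j|<|\lambda|$, or $|\lambda_j|=|\lambda|$ and $s\le\nu-2$. Hence $w(m)=O(1/m)$. Under the hypotheses of (4.3) all these terms have $j\ge\tau+2$, so by Assumption 1 they are $O(m^{i_{\tau+2}-1}|\lambda_{\tau+2}|^m)$. $\square$

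*Remark.* This is [Zi 98, Theorem 4.1], with $L(m)=\kappa$, $u_k(m)=u$ and $w_k(m)=w(m)$. The vector $\lambda_j^{1-i_j}N^{i_j-1}e_j$ is called $\widehat v_{ji_j}$ there. Thus $u$ is exactly the right-hand side of (4.13) or (4.14) of that paper, and our bounds for $w$ give its (4.12), (4.12') and its $O(1/m)$ assertion. The condition on the dimension of the Krylov space imposed there is not needed. The proof also bounds $\|\rho_m\|$, with $\|I-T\|$ in place of $\kappa$.

Three boundary cases should be mentioned.

- The inequalities $0<u_k(m)\le u$ of [Zi 98] presuppose $u>0$. By (4.1), this holds if $N^{\nu-1}e_{\tau+1}\ne0$, as is assumed there, and $\lambda$ differs from $\lambda_1,\dots,\lambda_\tau$.
- For $m=0$ and $\nu>1$ the right-hand side of the estimate is zero, so this value must be excluded in [Zi 98] as well.
- The proof in [Zi 98] divides by $\lambda$. If $\lambda=0$, then (4.4) remains valid and gives $x_k(m)=x^*$ for $m\ge\nu$.

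## 5. THE COEFFICIENTS $\alpha_i^{(k)}(m)$ FOR LARGE $m$

We now compare $Q_m$ with $P$.

**Assumption 3.** We have $|\lambda_\tau|>|\lambda_{\tau+1}|$, and $N^{i_j-1}e_j\ne0$ for $j\le\tau+1$.

**Assumption 4.** The numbers $\lambda_1,\dots,\lambda_\tau$ are distinct.

Assumption 3 is contained in Assumptions 3 and 6 of [Zi 98]. By (3.2) it implies $N^{i_j-1}r_j\ne0$ for $j\le\tau+1$. Theorem 5.3 will show that Assumption 4 cannot be dropped.

Let $Y=X_{\tau+1}\oplus\dots\oplus X_p$, let $E=E_1+\dots+E_\tau$, and let $A$ and $B$ be the restrictions of $T$ to $X$ and $Y$. Let $\mu$ be the largest $i_j$ with $|\lambda_j|=|\lambda_\tau|$. By (3.1),

$$\|A^{-m}\|\,\|B^m\|=O(\theta_m),\qquad\text{where }\ \theta_m=m^{\mu+\nu-2}|\lambda_{\tau+1}/\lambda_\tau|^m. \tag{5.1}$$

Put $f_m=T^mP(T)r$. Since $P(T)r\in Y$, property (2.2) yields

$$\|\rho_m\|\le\|f_m\|=O(\|B^m\|). \tag{5.2}$$

Finally, let $\mathcal D$ be the $k$-dimensional space of complex polynomials $D$ with $\deg D\le k$ and $D(1)=0$, equipped with any norm. Define $\Phi\colon\mathcal D\to X$ by $\Phi D=D(T)Er$. This map does not depend on $m$.

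**Theorem 5.1.** *Under Assumptions 1–4 the map $\Phi$ is invertible and*

$$Q_m-P=\Phi^{-1}A^{-m}E\rho_m. \tag{5.3}$$

*Consequently $\alpha_i^{(k)}(m)-\sigma_i=O(\theta_m)$, and so $\alpha_i^{(k)}(m)\to\sigma_i$, for $i=0,\dots,k$.*

P r o o f. If $\Phi D=0$, then $D(T)r_j=0$ for all $j\le\tau$. The minimal polynomial of $r_j$ is $(z-\lambda_j)^{i_j}$, and these polynomials are pairwise coprime, so $P$ divides $D$. As $\deg D\le k$, we get $D=D(1)P=0$. Since $\dim X=k$, the map $\Phi$ is invertible.

Applying $E$ to (2.1) and using $P(T)Er=0$, we obtain $E\rho_m=A^m\Phi(Q_m-P)$, which is (5.3). The bound follows from (5.1) and (5.2). $\square$

This proves the limit (5.27) of [Zi 98] without the condition $|\lambda_1\lambda_{\tau+1}|<|\lambda_\tau|^2$. To isolate the leading term of $Q_m-P$ we need two more gaps, both contained in Assumptions 7 and 8 of [Zi 98].

**Assumption 5.** We have $|\lambda_{\tau-1}|>|\lambda_\tau|$ if $\tau>1$, and $|\lambda_{\tau+1}|>|\lambda_{\tau+2}|$ if $\tau+2\le p$.

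Let $\eta<1$ be the largest of the ratios $|\lambda_{j+1}/\lambda_j|$ with $|j-\tau|\le1$ and $1\le j<p$. Let $\Pi$ be the *orthogonal* projection onto $X$.

**Theorem 5.2.** *Under Assumptions 1–5 there are polynomials $R_0,\dots,R_k$ of degree at most $i_\tau+i_{\tau+1}-2$ such that*

$$\alpha_i^{(k)}(m)-\sigma_i=\Big(\frac{\lambda_{\tau+1}}{\lambda_\tau}\Big)^m\big(R_i(m)+O(m^{2n}\eta^m)\big). \tag{5.4}$$

*They all vanish identically if and only if $E_\tau\Pi X_{\tau+1}=\{0\}$.*

P r o o f. Define $\Psi\colon\mathcal D\to Y$ by $\Psi D=D(T)(I-E)r$, and put $G_m=B^m\Psi\Phi^{-1}A^{-m}$. Then $\|G_m\|=O(\theta_m)$ by (5.1). For $x\in X$ and $D=\Phi^{-1}A^{-m}x$ we have

$$T^mD(T)r=x+G_mx. \tag{5.5}$$

Since $Q_m+\mathcal D=\mathcal M$, property (2.2) makes $\rho_m$ orthogonal to all the vectors (5.5). The choice $x=\Pi\rho_m$ gives $\|\Pi\rho_m\|^2=|\langle\rho_m,G_m\Pi\rho_m\rangle|$, whence $\|\Pi\rho_m\|\le\|G_m\|\,\|\rho_m\|$.

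By (5.3), the choice $x=E\rho_m$ in (5.5) gives $\rho_m-f_m=E\rho_m+G_mE\rho_m$. Applying $\Pi$ and using (5.2), we get

$$E\rho_m+\Pi f_m=\Pi\rho_m-\Pi G_mE\rho_m=O(\theta_m\|B^m\|).$$

We substitute this into (5.3) and split $\Pi f_m$ into components:

$$Q_m-P=-\sum_{h\le\tau<j}\Phi^{-1}A^{-m}E_h\Pi\,T^mP(T)r_j+O(\theta_m^2). \tag{5.6}$$

By (3.1), the contribution of $(h,j)=(\tau,\tau+1)$ has the form $(\lambda/\lambda_\tau)^m\sum_iR_i(m)z^i$, where $\deg R_i\le i_\tau+\nu-2$. Every other term is $O(m^n|\lambda_j/\lambda_h|^m)$ with $|\lambda_j/\lambda_h|\le\eta|\lambda/\lambda_\tau|$. Also $\theta_m^2\le m^{2n}\eta^m|\lambda/\lambda_\tau|^m$ for $m\ge1$. This proves (5.4).

The $R_i$ all vanish exactly when $E_\tau\Pi T^mP(T)r_{\tau+1}=0$ for every $m\ge0$. The vectors $T^mP(T)r_{\tau+1}$ span $X_{\tau+1}$, because $N^{\nu-1}P(T)r_{\tau+1}=P(\lambda)N^{\nu-1}r_{\tau+1}\ne0$. The last assertion follows. $\square$

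*Remark.* Suppose that $R_i\not\equiv0$ has degree $\chi_i$. For large $m$, formula (5.4) then reads

$$\alpha_i^{(k)}(m)-\sigma_i=m^{\chi_i}\Big(\frac{\lambda_{\tau+1}}{\lambda_\tau}\Big)^m\Big(\sum_{t=0}^{\chi_i}\frac{\omega_t^{(i)}}{m^t}\Big)\big(1+O(m^{2n}\eta^m)\big),\qquad\omega_0^{(i)}\ne0 .$$

This is the form asserted in (5.25) and (5.26) of [Zi 98], with a finite series and with $1/\eta$ at least as large as the number $q_2$ used there. There are two differences.

First, the geometric factor in [Zi 98] is $(\lambda_1\lambda_{\tau+1}/|\lambda_\tau|^2)^m$. For $\tau=1$ it equals ours, since $\lambda_1$ is then real. For $\tau\ge2$ we have $|\lambda_1|>|\lambda_\tau|$, and the printed formula would give

$$\lim_{m\to\infty}|\alpha_i^{(k)}(m)-\sigma_i|^{1/m}=|\lambda_1\lambda_{\tau+1}|/|\lambda_\tau|^2>|\lambda_{\tau+1}/\lambda_\tau|,$$

contrary to Theorem 5.1. It survives only as an upper bound, which Theorem 5.1 improves.

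Second, [Zi 98] asserts that $\omega_0^{(i)}\neq0$ for every $i$. Example 6.2 shows that under our assumptions the leading term can be absent even for $\tau=1$.

We finish with the sharpness of (4.2) and the role of Assumption 4.

**Theorem 5.3.** *Let Assumptions 1–3 hold.*

a) *If Assumption 4 holds, then $\displaystyle\liminf_{m\to\infty}\frac{\|x_k(m)-x^*\|}{m^{\nu-1}|\lambda|^m}>0$.*

b) *If Assumption 4 fails and Assumption 5 holds, then $Q_m$ does not converge to $P$.*

P r o o f. Suppose that $Q_m\to P$. Since $E_{\tau+1}\rho_m=T^mQ_m(T)r_{\tau+1}$, formulas (3.1) and (3.2) give

$$\frac{E_{\tau+1}\rho_m}{m^{\nu-1}\lambda^m}\to\frac{P(\lambda)\lambda^{1-\nu}}{(\nu-1)!}\,N^{\nu-1}r_{\tau+1}\ne0. \tag{5.7}$$

Together with Theorem 5.1 and (2.1), this proves a).

In case b), let $\lambda_h=\lambda_j$ with $h<j\le\tau$. Replace one factor $(z-\lambda_j)/(1-\lambda_j)$ of $P$ by $(z-\lambda)/(1-\lambda)$, and call the result $\widetilde P\in\mathcal M$. The multiplicity of $\lambda_j$ in $\widetilde P$ is still at least the size of each of its blocks in $X$, so $\widetilde P(T)$ vanishes on $X$. As $\widetilde P(\lambda)=0$, formulas (3.1), (3.2) and Assumption 5 give $\|\rho_m\|\le\|T^m\widetilde P(T)r\|=o(m^{\nu-1}|\lambda|^m)$. This contradicts (5.7). $\square$

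## 6. EXAMPLES

Both examples are computed directly from (2.2), independently of Section 5.

**Example 6.1.** Let $T=\operatorname{diag}(0.9,\,0.3,\,0.2)$, $r=(1,1,1)^T$ and $k=\tau=2$. By Lagrange interpolation, $Q(1)=\sum_jl_jQ(\lambda_j)$ for $\deg Q\le2$, where $(l_1,l_2,l_3)=(\tfrac43,-\tfrac43,1)$. Minimizing $\sum_j\lambda_j^{2m}|Q(\lambda_j)|^2$ subject to $Q(1)=1$, we find

$$Q_m(\lambda_j)=\frac{l_j\lambda_j^{-2m}}{\sum_hl_h^2\lambda_h^{-2m}},\qquad j=1,2,3.$$

These values tend to $0,0,1$, which are the values of $P$. Hence $Q_m\to P$. Here $\lambda_1\lambda_3/\lambda_2^2=2$, so the factor printed in (5.25) of [Zi 98] would predict exponential growth of the coefficients.

**Example 6.2.** Let $n=2$ and $k=\tau=1$. Let $T$ have real eigenvalues with $|\lambda_1|>|\lambda_2|>0$ and real unit eigenvectors $v_1,v_2$, and let $r=v_1+v_2$. Put $\gamma=v_1^Tv_2$, $a=1-\lambda_1$, $c=1-\lambda_2$ and $t=(\lambda_2/\lambda_1)^m$. Minimizing over $Q(z)=1+\alpha(z-1)$ and using $\sigma_1=1/a$, we obtain

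$$\alpha_1^{(1)}(m)-\sigma_1=\frac{(a-c)\,t\,(a\gamma+ct)}{a\,(a^2+2ac\gamma t+c^2t^2)}.$$

If $\gamma\neq0$, the rate $|\lambda_2/\lambda_1|^m$ of Theorem 5.1 is attained. If the eigenvectors are orthogonal, the leading term disappears, as the criterion in Theorem 5.2 requires, and the rate is $|\lambda_2/\lambda_1|^{2m}$.
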